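\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title[]{Surrounding the Solution of a Linear \\ System with Few Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A09, 60D05, 60J25, 65F10}
\keywords{Linear Systems, Kaczmarz method, Reflections, Bouncy Particle Sampler}

\begin{abstract}
Let $A \in \R^{n \times n}$ be invertible and let $\kappa = \|A\|_F \|A^{-1}\|$. Repeatedly reflecting a point $x_1$ in the hyperplanes of the system $Ax=b$ produces points on a sphere around $x$. Steinerberger proved that, for independent random reflections, the average of $m$ such points has expected relative error at most $(1+\kappa)/\sqrt{m}$, and asked whether the rate or the dependence on $A$ can be improved. We improve both. A random rule without parameters selects the hyperplanes, together with positive weights, so that the weighted average $\overline{x}_m$ satisfies
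$$ \E \left\| x - \overline{x}_m \right\| \leq C\, \frac{\kappa \sqrt{n \log m}}{m} \cdot \|x - x_1\|.$$
Since $\kappa \geq \sqrt{n}$, the new factor is at most the square of the old one, up to $C\sqrt{\log m}$. We also show that the number of reflections needed to halve the error is, in the worst case, of order exactly $\sqrt{n}\,\kappa$.
\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction.} Consider a system $Ax = b$, where $A \in \R^{n \times n}$ is invertible and has rows $a_1, \dots, a_n$. We call $x_1, x_2, \dots$ a \emph{chain} if each point is the mirror image of its predecessor in one of the hyperplanes $\ip{a_i}{\cdot} = b_i$, that is,
\begin{equation} \label{eq:chain}
x_{k+1} = x_k - 2\, \frac{\ip{a_{i_k}}{x_k} - b_{i_k}}{\|a_{i_k}\|^2}\, a_{i_k}.
\end{equation}
Every one of these mirrors contains $x$, so a chain stays on a sphere centered at $x$. Throughout,
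$$\kappa = \|A\|_F \|A^{-1}\| \geq \sqrt{n},$$
and $c, C$ are positive universal constants that may change from line to line. Steinerberger \cite{stein} proved that if the $i_k$ are independent and $\mathbb{P}(i_k = i) = \|a_i\|^2/\|A\|_F^2$, then
\begin{equation} \label{eq:old}
\E \left\| x - \frac1m \sum_{k=1}^m x_k \right\| \leq \frac{1+\kappa}{\sqrt m} \cdot \|x - x_1\|.
\end{equation}
He asked whether a different estimate of the center, or a better order of the reflections, improves the rate in $m$ or the dependence on the matrix. Shao \cite{shao} obtained the rate $1/m$ from the cyclic order, but his general bound, like \eqref{eq:old}, calls for at least $\sim\kappa^2$ reflections to halve the error (see \S 1.4). We show that the right number is $\sqrt{n}\,\kappa$.

\subsection{Reflections with Clocks.} Imagine that the chain waits at $x_k$ for a time $\tau_k$, and estimate the solution by the time average
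$$ \overline{x}_m = \frac{\tau_1 x_1 + \dots + \tau_m x_m}{\tau_1 + \dots + \tau_m}.$$
If the current point and the running average lie on opposite sides of a hyperplane, then waiting pulls the average towards that hyperplane. If they lie on the same side, then it is time to reflect (see Fig. 1). We therefore give each hyperplane a random alarm clock that runs only in the second case.

\begin{figure}[h!]
\begin{center}
\begin{tikzpicture}[scale=0.9]
\draw[dotted] (0,0) circle (1.5cm);
\draw[very thick] (-2.2,0) -- (2.2,0);
\draw (-1,-1.73) -- (1,1.73);
\filldraw (0,0) circle (0.05cm);
\node at (0.2,-0.25) {$x$};
\filldraw (1.3,0.75) circle (0.04cm);
\node at (1.7,0.85) {$x_k$};
\filldraw (1.3,-0.75) circle (0.04cm);
\node at (1.9,-0.85) {$x_{k+1}$};
\draw[dashed] (1.3,0.75) -- (1.3,-0.75);
\filldraw (-0.35,0.45) circle (0.04cm);
\node at (-0.5,0.8) {$\overline{x}_{k-1}$};
\end{tikzpicture}
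\end{center}
\caption{The thick line has $x_k$ and the running average on the same side, so its clock is running.}
\end{figure}

\begin{quote}
\textbf{Rule.} At step $k$, let $r = Ax_k - b$ and $z = \sum_{j<k} \tau_j (Ax_j - b)$. Draw fresh independent standard exponential variables $\xi_1, \dots, \xi_n$ and define $t_i$ by
$$ \int_0^{t_i} \left( r_i z_i + t\, r_i^2 \right)_+ dt = \xi_i.$$
Let $\tau_k = \min_i t_i$, let $i_k$ be the minimizing index, and apply \eqref{eq:chain}.
\end{quote}
Here $u_+ = \max(u,0)$. Explicitly, $t_i = \big(\sqrt{(r_iz_i)_+^2 + 2 r_i^2 \xi_i} - r_i z_i\big)/r_i^2$, with $t_i = \infty$ if $r_i = 0$. We always assume $x_1 \neq x$, so that $r \neq 0$ and $\tau_k$ is finite.

\begin{thm} \label{thm:main} For every initial point $x_1$ and every $m \geq 2$, the Rule gives
\begin{equation} \label{eq:res}
\E \left\| A\overline{x}_m - b \right\| \leq \min\left\{ \sqrt{\frac{2\pi}{m}},\; C\, \frac{\sqrt{n \log m}}{m} \right\} \|A\|_F \cdot \|x - x_1\|.
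\end{equation}
In particular,
$$ \E \left\| x - \overline{x}_m \right\| \leq C\, \frac{\kappa \sqrt{n \log m}}{m} \cdot \|x - x_1\|.$$
\end{thm}

\textbf{Remarks.}
\begin{itemize}
\item Relative error $\varepsilon$ takes $\sim \sqrt{n}\,\kappa\, \varepsilon^{-1} \sqrt{\log(\kappa/\varepsilon)}$ reflections, compared with $\kappa^2 \varepsilon^{-2}$ in \eqref{eq:old}. The first term of the minimum shows that the dimension-free bound \eqref{eq:old} is retained, up to a constant, for every $m$.
\item The Rule needs no information about the singular values of $A$ or the size of $\|x - x_1\|$. The output is a convex combination of points of a single chain, so its error never exceeds $\|x - x_1\|$.
\item A reflection changes $r$ by a multiple of one column of $AA^T$. If this matrix is available, as is often assumed for residual-based selection rules \cite{gower, weighted}, a step costs $\mathcal{O}(n)$. Otherwise it costs one multiplication by $A$. In \S 3 we give an implementation that reads one row at a time.
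\item Theorem \ref{thm:main} and its proof hold for consistent overdetermined systems of full column rank. Then $n$ is the number of unknowns, $A^{-1}$ is the pseudoinverse, and the number of equations does not appear.
\end{itemize}

\subsection{The Shortest Chain.} How long must a chain be before it surrounds the solution, in the sense that its convex hull comes close to $x$? If we only ask for the existence of a short chain, then the logarithm no longer depends on the matrix, and the weights can be removed as well.

\begin{thm} \label{thm:sharp} $ $
\begin{enumerate}
\item[(a)] For every $A, b, x_1$ and $0 < \varepsilon \leq 1/2$, there is a chain of
$$m \leq C \sqrt{n}\, \kappa\, \varepsilon^{-1} \sqrt{\log(1/\varepsilon)}$$
points, starting at $x_1$, whose convex hull is within $\varepsilon \|x - x_1\|$ of $x$. There is also one with $m \leq C \sqrt{n}\, \kappa\, \varepsilon^{-2} \sqrt{\log(1/\varepsilon)}$ points for which
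$$ \left\| x - \frac1m \sum_{k=1}^m x_k \right\| \leq \varepsilon \|x - x_1\|.$$
\item[(b)] For every $n \geq 2$ and every value $\kappa \geq \sqrt n$, there are a system with rows of norm $1$ and a point $x_1$ such that every chain starting at $x_1$ satisfies
$$ \operatorname{dist}\big(x, \operatorname{conv}\{x_1, \dots, x_m\}\big) \geq \left(1 - \frac{5m}{\sqrt{n}\, \kappa}\right) \|x - x_1\| \qquad \mbox{for all } m.$$
\end{enumerate}
\end{thm}

Thus halving the error takes $\Theta(\sqrt{n}\, \kappa)$ reflections in the worst case, for weighted and unweighted averages alike. Given $m \geq n \geq 2$, we may also take $\kappa = 10 m/\sqrt n$ in (b). Every convex combination of $x_1, \dots, x_m$ then has residual at least
$$ \frac{\sqrt n}{20\, m}\, \|A\|_F \cdot \|x - x_1\|.$$
In this range, no choice of order and nonnegative weights can therefore improve \eqref{eq:res} by more than a factor $C\sqrt{\log m}$.

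\subsection{Related methods} The closest result is that of Shao \cite{shao}. For the cyclic order, he shows that the average of $\mathcal{O}(n\, \eta(A)/\varepsilon)$ points has relative error $\varepsilon$, where $1/\eta(A)$ is the smallest rotation angle of the product of the $n$ reflections. His bound for general matrices is $\eta(A) = \mathcal{O}(\|A\|^2 \|A^{-1}\|^2 \log n)$, and $n \|A\|^2 \|A^{-1}\|^2 \geq \kappa^2$. We show in \S 3 that a quadratic dependence on $\kappa$ is unavoidable for periodic orders. Restarts were analyzed by Yin, Li \& Zheng \cite{yin}, and block and least squares versions by Shao \cite{shao2}. Han, Su \& Xie \cite{han} study a Douglas--Rachford variant, in which momentum accelerates the mean of the iterates. For single rows, the mean square bounds in these three papers are governed by $\kappa^2$, as is that of the Random Kaczmarz method \cite{strohmer}.

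The count $\sqrt n\, \kappa$ is familiar from the accelerated Kaczmarz methods of Lee \& Sidford \cite{lee} and Liu \& Wright \cite{liu}, which combine projections with momentum tuned to the smallest singular value. We do not claim a faster solver than theirs. Our point is that the same acceleration is available from reflecting and averaging alone, and that it is optimal there.

The process behind the Rule is known in Monte Carlo simulation. It is the local bouncy particle sampler of Peters \& de With \cite{peters} and Bouchard-C\^ot\'e, Vollmer \& Doucet \cite{bps}, for a Gaussian target and without refreshment. We use the unknown error $x_k - x$ as its velocity. The invariance used in Lemma \ref{lem:warm} is a version of the invariance established in those papers. Lemma \ref{lem:time} starts from the virial identity of classical mechanics, and Lu \& Luo \cite{lu} use an identity of this kind to count the bounces of the ordinary sampler. Obtaining a rate $1/m$ by keeping a running sum small is also the principle of herding \cite{welling}. We need bounds from a fixed initial state, where the process need not be ergodic, and we obtain them without any mixing estimate.

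\section{Proof of the Theorems}
Write $y_k = x_k - x$. Then $y_{k+1} = R_{i_k} y_k$, where
$$ R_i y = y - 2\, \frac{\ip{a_i}{y}}{\|a_i\|^2}\, a_i.$$
Multiplying the system or $y_1$ by a positive number only multiplies all $\tau_k$ by a common factor. We may thus assume
$$ \|A\|_F = 1, \qquad \mbox{so that} \qquad \|A\| \leq 1 \quad \mbox{and} \quad \|A^{-1}\| = \kappa.$$
Let $T_k = \tau_1 + \dots + \tau_k$. Consider a particle with position $s(t)$ whose velocity $y(t)$ equals $y_k$ for $T_{k-1} \leq t < T_k$, and put $s_k = s(T_k) = s_{k-1} + \tau_k y_k$. If $s_0 = 0$, then the vector $z$ in the Rule is $As_{k-1}$ and $\overline{x}_m - x = s_m/T_m$. The Rule says that the velocity jumps from $y$ to $R_i y$ at rate
$$ \lambda_i(s,y) = \big( \ip{a_i}{s} \ip{a_i}{y} \big)_+.$$
We will run this process from arbitrary initial states $(s_0, y_1)$ with $y_1 \neq 0$. Writing $\Lambda = \sum_i \lambda_i$, we have
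\begin{equation} \label{eq:basic}
\Lambda(s,y) - \Lambda(s,-y) = \ip{As}{Ay}, \qquad \lambda_i(s, R_i y) = \lambda_i(s,-y),
\end{equation}
and $\Lambda(s,y) \leq \|As\| \|y\|$. The last bound shows that, almost surely, there are finitely many jumps in bounded time. The function $t \mapsto \Lambda(s+ty,y)$ is nondecreasing and tends to infinity.

By the usual description of competing clocks, the process can be generated as follows. First draw independent standard exponential variables $E_1, E_2, \dots$. At step $k$, determine $\tau_k$ from
\begin{equation} \label{eq:clock}
\int_0^{\tau_k} \Lambda(s_{k-1} + t y_k, y_k)\, dt = E_k
\end{equation}
and, using independent randomness, choose $i_k = i$ with probability
$$p_{k,i} = \lambda_i(s_k,y_k)/\Lambda(s_k,y_k).$$
We show that $T_m$ grows at least linearly in $m$, while $As_m$ hardly grows at all.

\begin{lem} \label{lem:time} For every initial state and every $m \geq 2$, the quantity $L = \|y_1\| T_m + \|s_0\|$ satisfies
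$$ \E\, L^{-2} \leq \frac{\pi}{m^2}.$$
\end{lem}
\begin{proof}
Let $\rho = \|y_1\|$ and follow the inner product $\ip{s}{y}$. It increases by $\rho^2 \tau_k$ during the $k$-th flight. At the $k$-th reflection it decreases by $2J_k$, where
$$ J_k = \frac{\lambda_{i_k}(s_k,y_k)}{\|a_{i_k}\|^2} > 0.$$
Since $\|s_m\| \leq \|s_0\| + \rho T_m$, summing over $k \leq m$ gives
$$ 2\sum_{k=1}^m J_k = \rho^2 T_m + \ip{s_0}{y_1} - \ip{s_m}{y_{m+1}} \leq 2 \rho L.$$
By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:virial}
\sum_{k=1}^m \sqrt{\tau_k J_k} \leq \sqrt{T_m\, \rho L} \leq L.
\end{equation}
It remains to see that $\tau_k J_k$ is rarely small. Let $Q_k = \|a_{i_k}\|^2/p_{k,i_k}$. The integrand in \eqref{eq:clock} is nondecreasing, so $E_k \leq \tau_k \Lambda(s_k,y_k)$, which means that $\tau_k J_k \geq E_k/Q_k$. Conditionally on all the $E_j$ and on $i_1, \dots, i_{k-1}$, the mean of $Q_k$ is
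$$ \sum_{i:\, p_{k,i} > 0} \|a_i\|^2 \leq 1.$$
H\"older's inequality and \eqref{eq:virial} yield
$$ \sum_{k=1}^m E_k^{1/3} \leq \left( \sum_{k=1}^m \sqrt{E_k/Q_k} \right)^{2/3} \left( \sum_{k=1}^m Q_k \right)^{1/3} \leq L^{2/3} \left( \sum_{k=1}^m Q_k \right)^{1/3}.$$
We cube and apply the inequality of arithmetic and geometric means to get
$$ L^{-2} \leq \frac{1}{m^3} \left( \sum_{k=1}^m Q_k \right) \prod_{k=1}^m E_k^{-1/m}.$$
Taking the expectation first over the indices and then over the $E_k$, we obtain
$$ \E\, L^{-2} \leq \frac{\big( \E\, E_1^{-1/m} \big)^m}{m^2} \leq \frac{\big( \E\, E_1^{-1/2} \big)^2}{m^2} = \frac{\pi}{m^2},$$
where the second step is Jensen's inequality.
\end{proof}

To control the position, we first start from a random state. Let $\mu$ be the finite measure on $\R^n \times \{0 < \|y\| \leq 2\}$ given by
$$ d\mu = \Lambda(s,-y)\, e^{-\|As\|^2/2}\, ds\, dy,$$
where $ds$ is normalized to be Lebesgue measure in the variable $z = As$. For $\|v\| \leq 1$ and $0 < \delta \leq 1/2$, let
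$$ B = \left\{ (s,y): \|As\| \leq \delta \sqrt n, \;\; \|y - v\| \leq \delta \right\},$$
and let $\nu_{v,\delta}$ be the restriction of $\mu$ to $B$, normalized to have mass $1$.

\begin{lem} \label{lem:warm} If $(s_0,y_1)$ has law $\nu_{v,\delta}$, then, for every $k \geq 0$,
$$ \E \exp\left( \|As_k\|^2/4 \right) \leq (C/\delta)^{5n}.$$
\end{lem}
\begin{proof}
We first show that one step $(s_{k-1},y_k) \mapsto (s_k,y_{k+1})$ preserves $\mu$. Fix $y \neq 0$ and a line $t \mapsto s + ty$. Along this line, write $\Lambda^{\pm}(t) = \Lambda(s+ty,\pm y)$, $\lambda_i(t) = \lambda_i(s+ty,y)$ and $U(t) = \|A(s+ty)\|^2/2$. By \eqref{eq:basic}, $U' = \Lambda^+ - \Lambda^-$. A flight that begins at $u$ ends at $t > u$ with index $i$ with density $\lambda_i(t) \exp(-\int_u^t \Lambda^+)$. If its beginning has density $\Lambda^-(u) e^{-U(u)}$, then the pair $(t,i)$ has density
\begin{align*}
\lambda_i(t) \int_{-\infty}^t \Lambda^-(u)\, e^{-U(u) - \int_u^t \Lambda^+} du &= \lambda_i(t)\, e^{-U(t)} \int_{-\infty}^t \Lambda^-(u)\, e^{-\int_u^t \Lambda^-} du \\
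&= \lambda_i(t)\, e^{-U(t)},
\end{align*}
because $\Lambda^-(u) \to \infty$ as $u \to -\infty$. Integrating over all lines parallel to $y$ and over $y$, we find that the state just before a reflection with index $i$ has density $\lambda_i(s,y) e^{-\|As\|^2/2}$. The map $R_i$ is an orthogonal involution. By \eqref{eq:basic}, the density just after the reflection is therefore $\lambda_i(s,-y) e^{-\|As\|^2/2}$. Summing over $i$ returns $\mu$.

The initial law is at most $\mu/\mu(B)$, so the same holds for the law of $(s_k,y_{k+1})$. Let $\omega_n$ be the volume of the unit ball in $\R^n$. Using $\Lambda(s,-y) \leq 2\|As\|$, we get
$$ \E \exp\left( \|As_k\|^2/4 \right) \leq \frac{2^n \omega_n}{\mu(B)} \int_{\R^n} 2\|z\|\, e^{-\|z\|^2/4}\, dz \leq \frac{C^n \omega_n}{\mu(B)}.$$
To bound $\mu(B)$ from below, let $\operatorname{avg}$ denote the uniform average over $B$. We have $\Lambda(s,-y) \geq (-\ip{z}{Ay})_+$, the set $B$ is symmetric under $z \mapsto -z$, and $|\ip{z}{Ay}| \leq 2\delta \sqrt n$ on $B$. A uniform point in a ball of radius $R$ has covariance $R^2\, \mbox{Id}/(n+2)$. Hence
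$$ \operatorname{avg} \Lambda(s,-y) \geq \frac{\operatorname{avg} \ip{z}{Ay}^2}{4\delta\sqrt n} = \frac{\delta \sqrt n}{4(n+2)} \operatorname{avg} \|Ay\|^2 \geq \frac{\delta^3 \sqrt n}{4(n+2)^2},$$
where the last step uses $\|A\|_F = 1$. The ball of radius $\delta \sqrt n$ contains a cube of side $2\delta$, so $B$ has volume at least $(2\delta)^n \delta^n \omega_n$. Finally, $e^{-\|z\|^2/2} \geq e^{-n/2}$ on $B$. Altogether $\mu(B) \geq c^n \delta^{2n+3} \omega_n$, and $2n+3 \leq 5n$.
\end{proof}

By Lemma \ref{lem:warm}, $\E \|As_k\|^2 \leq Cn \log(1/\delta)$. We can thus afford to make $\delta$ so small that the random start is unlikely to alter any of the reflections.

\begin{lem} \label{lem:cold} Let $s_0 = 0$, let $0 < \|y_1\| \leq 1$ and let $m \geq 2$. Then
$$ Z = \sup\left\{ \|As(t)\| : 0 \leq t \leq \min(T_m, m^2) \right\} \qquad \mbox{satisfies} \qquad \E\, Z^2 \leq C n \log m.$$
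\end{lem}
\begin{proof}
Let $\delta = m^{-8}$ and let $(s',y')$ be a second copy of the process, with initial law $\nu_{y_1,\delta}$. We couple the two copies through independent Poisson point processes $\Pi_i$ of unit intensity on $(0,\infty)^2$, which are also independent of the initial state. A copy applies $R_i$ at time $t$ exactly when $\Pi_i$ has a point $(t,h)$ with $h$ below that copy's rate $\lambda_i$ just before $t$. The copies perform the same reflections until the first time $\theta$ at which a point of some $\Pi_i$ falls between their two rates. For $t < \theta$,
$$ \|y - y'\| \leq \delta, \qquad \|y'\| \leq 2, \qquad \|As\| \leq t, \qquad \|As - As'\| \leq \delta(\sqrt n + t),$$
and therefore
\begin{align*}
\sum_{i} |\lambda_i(s,y) - \lambda_i(s',y')| &\leq \|As\| \|Ay - Ay'\| + \|As - As'\| \|Ay'\| \\
&\leq \delta\, (3t + 2\sqrt n).
\end{align*}
The left-hand side is the rate at which the copies separate. Integrating it gives
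$$ \mathbb{P}(\theta \leq m^2) \leq 4 \delta \sqrt n\, m^4 = 4 \sqrt n\, m^{-4}.$$
As $Z \leq m^2$ always, this event contributes at most $4\sqrt n$ to $\E\, Z^2$.

If $\theta > m^2$, then every $t \leq \min(T_m,m^2)$ lies in one of the first $m$ flights of the second copy. Since the norm is convex along each flight,
$$ Z \leq \max_{0 \leq k \leq m} \|As_k'\| + \delta(\sqrt n + m^2) \leq \max_{0 \leq k \leq m} \|As_k'\| + \sqrt n.$$
By Jensen's inequality and Lemma \ref{lem:warm},
\[ \E \max_{0 \leq k \leq m} \|As_k'\|^2 \leq 4 \log \sum_{k=0}^m \E \exp\left( \|As_k'\|^2/4 \right) \leq C n \log m. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\|y_1\| = 1$. We have $s_0 = 0$ and $A\overline{x}_m - b = As_m/T_m$, and Lemma \ref{lem:time} reads $\E\, T_m^{-2} \leq \pi/m^2$. By \eqref{eq:basic} and \eqref{eq:clock},
$$ \frac12 \|As_m\|^2 = \int_0^{T_m} \ip{As(t)}{Ay(t)} dt \leq E_1 + \dots + E_m.$$
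Thus $\E \|As_m\|^2 \leq 2m$, and the Cauchy--Schwarz inequality gives the bound $\sqrt{2\pi/m}$.

For the other bound we distinguish between $T_m \leq m^2$, in which case $\|As_m\| \leq Z$, and $T_m > m^2$. Lemma \ref{lem:cold} then gives
$$ \E\, \frac{\|As_m\|}{T_m} \leq \sqrt{\E\, Z^2 \cdot \E\, T_m^{-2}} + \frac{\E \|As_m\|}{m^2} \leq C\, \frac{\sqrt{n \log m}}{m}.$$
This proves \eqref{eq:res}. The last claim follows from $\|x - \overline{x}_m\| \leq \|A^{-1}\| \|A \overline{x}_m - b\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Assume $\|y_1\| = 1$ and put $\delta = \varepsilon/2$. Run the process from a state $(s_0',y_1')$ with law $\nu_{y_1,\delta}$, and mark all its quantities by primes. Its weighted average velocity is $\overline{y}' = (s_m' - s_0')/T_m'$. The fraction $\|s_m' - s_0'\|/(\|y_1'\| T_m')$ is at most $1$, so adding $\|s_0'\|$ to its numerator and denominator does not decrease it. Hence
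$$ \|\overline{y}'\| \leq \|y_1'\|\, \frac{\|s_m'\| + 2\|s_0'\|}{L'} \leq 2\kappa\, \frac{\|As_m'\| + 2\|As_0'\|}{L'}.$$
Lemmas \ref{lem:time} and \ref{lem:warm} and the Cauchy--Schwarz inequality give
$$\E \|\overline{y}'\| \leq C\, \frac{\kappa \sqrt{n \log(1/\varepsilon)}}{m}.$$
For some $m$ of the claimed size, there is therefore a realization with $\|\overline{y}'\| \leq \varepsilon/2$. Apply its reflections, in the same order, to $y_1$. Each point of the resulting chain is within $\delta$ of its primed counterpart, so the same weights give an average of norm at most $\varepsilon$.

To remove the weights, take a chain $y_1, \dots, y_N$ as above with convex weights $w_k$ such that $\|\sum_k w_k y_k\| \leq \varepsilon/2$. Let $D = 3N/\varepsilon$. After each $y_k$, insert $\lceil D w_k \rceil$ copies of the pair $R_1 y_k, y_k$. The result is a chain whose length lies between $2D$ and $2D + 3N$. The sum of its points is
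$$ \sum_{k=1}^N y_k + (\mbox{Id} + R_1) \sum_{k=1}^N \lceil D w_k \rceil\, y_k,$$
which has norm at most $N + 2(D\varepsilon/2 + N) = 2D\varepsilon$. Its unweighted average thus has norm at most $\varepsilon$.

(b) Here we drop the normalization $\|A\|_F = 1$. Let $\sigma = \sqrt n/\kappa \leq 1$ and choose $0 < \alpha \leq \pi/2$ with $\sqrt2 \sin(\alpha/2) = \sigma$. By concavity of the sine, $\alpha \leq \pi \sigma/2$. Let $A$ be block diagonal, with $p = \lfloor n/2 \rfloor \geq n/3$ blocks
$$ \begin{pmatrix} \cos(\alpha/2) & \sin(\alpha/2) \\ \cos(\alpha/2) & -\sin(\alpha/2) \end{pmatrix}$$
and one further diagonal entry $1$ if $n$ is odd. The rows have norm $1$ and the smallest singular value is $\sigma$, so $\|A\|_F \|A^{-1}\| = \kappa$. Let $b = 0$, and let $x_1$ be the unit vector that equals $(0,1/\sqrt p)$ in each of the $p$ blocks.

Describe the component of a point of the chain in block $j$ by its angle $\varphi_j$ from $(0,1)$. A reflection replaces at most one $\varphi_j$ by $\pm\alpha - \varphi_j$. Hence $\sum_j |\varphi_j| \leq m\alpha$ at each of the first $m$ points, and for $k \leq m$,
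$$ \ip{x_k}{x_1} = \frac1p \sum_{j=1}^p \cos \varphi_j \geq 1 - \frac{m\alpha}{p} \geq 1 - \frac{3\pi m \sigma}{2n} \geq 1 - \frac{5m}{\sqrt n\, \kappa}.$$
This inequality passes to convex combinations and bounds their norm from below.
\end{proof}

\section{Concluding Remarks}
The Rule reacts to the points that it has already produced. One might hope to achieve the same effect by repeating a well-chosen short list of rows. This fails even if the list is tailored to the matrix.

\begin{proposition} For every $n \geq 3$ and every value $\kappa \geq \sqrt n$, there is a system with rows of norm $1$ and the following property. For every sequence of indices with period $\ell$, there is a point $x_1$ such that, for all $m$,
$$ \operatorname{dist}\big(x, \operatorname{conv}\{x_1, \dots, x_m\}\big) \geq \left(1 - \frac{2\ell \sqrt n}{\kappa} - \frac{4 \ell n m}{\kappa^2}\right) \|x - x_1\|.$$
\end{proposition}
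\begin{proof}
Let $\sigma = \sqrt n/\kappa$ and $a_i = \sqrt{1-\sigma^2}\, e_0 + \sigma e_i \in \R^{n+1}$. Identify the span $V$ of $a_1, \dots, a_n$ isometrically with $\R^n$ and take $b = 0$. The Gram matrix $(1-\sigma^2) \mathbf{1}\mathbf{1}^T + \sigma^2\, \mbox{Id}$ has smallest eigenvalue $\sigma^2$, so $\|A\|_F \|A^{-1}\| = \kappa$.

Write a unit vector as $y = (h,u) \in \R \times \R^n$. The reflection $R_i$ replaces $h$ by $(2\sigma^2 - 1)h - 2\sigma \sqrt{1-\sigma^2}\, u_i$, which increases $|h|$ by at most $2\sigma$. It moves $u$ by $2\sigma |\ip{a_i}{y}| \leq 2\sigma(|h| + \sigma)$. Let $G$ be the product of the reflections in one period. Since $n \geq 3$, there is a unit vector $x_1 \in V$ such that both $x_1$ and $Gx_1$ have $h = 0$.

Before each reflection of the first period, $|h| \leq 2\sigma(\ell - 1)$, so that reflection moves $u$ by at most $4\sigma^2 \ell$. It follows that $\|Gx_1 - x_1\| \leq 4\sigma^2 \ell^2$, and that the product $G_j$ of the first $j < \ell$ reflections satisfies $\|G_j x_1 - x_1\| \leq 2\sigma \ell + 4\sigma^2 \ell j$. For $k - 1 = q\ell + j < m$, we conclude that
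$$ \|x_k - x_1\| = \|G_j G^q x_1 - x_1\| \leq q \|Gx_1 - x_1\| + \|G_j x_1 - x_1\| \leq 2\sigma\ell + 4\sigma^2 \ell m.$$
The whole convex hull lies within this distance of $x_1$.
\end{proof}

For fixed $n$ and $\ell$ and large $\kappa$, halving the error with a periodic order thus takes at least a constant times $\kappa^2$ reflections.

We finally return to the cost model of \cite{stein}, in which $AA^T$ is not available. By a \emph{row operation} we mean $\mathcal{O}(n)$ arithmetic operations involving at most one row of $A$. The clocks can then be simulated by thinning \cite{lewis} on short time windows, as in \cite{bps, lu}.

\begin{proposition} Suppose that a number $\rho \geq \|x - x_1\|$ is known, and let $W \geq 2$ be an integer. With $\mathcal{O}(n)$ working memory and an expected number of at most $C n W \sqrt{\log(nW)}$ row operations, one can run the Rule up to a time at which its time average $\overline{x}$ satisfies
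$$ \E \|x - \overline{x}\| \leq C\, \frac{\kappa \sqrt{\log(nW)}}{W} \cdot \rho.$$
\end{proposition}
\begin{proof}
Scale so that $\|A\|_F = \rho = 1$, and stop at time $T = W\sqrt n$. Let $m = T^2 = nW^2$. By Lemma \ref{lem:time} and Markov's inequality, $\mathbb{P}(T_m < T) \leq \pi/T^2$. Together with Lemma \ref{lem:cold} and $\|As(t)\| \leq t$, this gives
\begin{equation} \label{eq:sup}
\E \sup_{t \leq T} \|As(t)\| \leq C \sqrt{n \log(nW)}.
\end{equation}
Since $\overline{x} - x = s(T)/T$, the error bound follows.

We store the current point of the chain and its time integral $S(t)$. Then $\ip{a_i}{s(t)} = \ip{a_i}{S(t)} - t b_i$, so a single rate $\lambda_i$ can be evaluated in one row operation. Divide $[0,T]$ into $W$ windows of length $\sqrt n$. At the start $t_0$ of a window, compute $As(t_0)$ with $n$ row operations. Throughout that window,
$$ \lambda_i \leq \beta_i = \|a_i\| \left( |\ip{a_i}{s(t_0)}| + \sqrt n\, \|a_i\| \right), \qquad \mbox{and} \qquad \sum_{i=1}^n \beta_i \leq \|As(t_0)\| + \sqrt n.$$
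Propose the $i$-th reflection at the constant rate $\beta_i$ and accept it with probability $\lambda_i/\beta_i$. This simulates the process exactly. By \eqref{eq:sup}, the expected number of proposals in a window is at most $C n \sqrt{\log(nW)}$.
\end{proof}

Up to logarithms, error $\varepsilon \rho$ then costs $n\kappa/\varepsilon$ row operations. This improves on the $\kappa^2/\varepsilon^2$ operations given by \eqref{eq:old} once $\kappa/\varepsilon$ is large compared with $n$, but it exceeds the reflection count of Theorem \ref{thm:main} by a factor of $\sqrt n$. We do not know whether this loss is necessary.
\begin{quote}
\textbf{Question.} Can a chain of $\mathcal{O}(\sqrt n\, \kappa)$ points whose average halves the error be found by inspecting only $\mathcal{O}(1)$ rows per reflection?
\end{quote}

\end{document}
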